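\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal Spoofing of Fidelity Estimation for Generic Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fidelity estimation protocol of Vairogs and Yan, Bob reports stabilizer states obtained by measuring his device, and Alice averages their overlaps with a generic target. Generic targets are meant to keep Bob from faking his data. We determine how far he can fake them anyway. If he spends $T\le 2^{n/2}$ copies of a Haar-random $n$-qubit state on each report, the largest factor by which he can multiply Alice's estimate is $2\log_2T+\mathcal{O}(1)$. We also find the asymptotic value of this factor for every larger $T$. A pure state of constant fidelity $F$ can thus be passed off as perfect with $\Theta(2^{1/(2F)})$ copies per report, independently of $n$. A polynomial-time measurement achieves the factor $(1-o(1))\log_2T$. Finally, a quadratic correction to Alice's estimator suppresses the bias without any new message.
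\end{abstract}

\maketitle

A quantum device is often certified from classical data that its owner supplies. In the protocol of Vairogs and Yan~\cite{VY}, the owner, Bob, draws random Clifford unitaries, measures his state, and sends the resulting classical shadow~\cite{HKP} to Alice. She compares it with her own state by amplitude estimation. The protocol is designed for generic states, because a Bob who has a classical description of the target can fabricate his data. Its guarantee, however, assumes that he measures as instructed. Since he chooses the Cliffords himself, he may in fact report any stabilizer state. How much can he gain if all he knows about a generic state comes from $T$ copies of it?

Two neighboring problems have been solved. If the report must lie in a basis fixed in advance, Kretschmer showed that Bob gains only a factor $1+\mathcal{O}(T^2/d)$, where $d=2^n$~\cite[Lemma 16]{Kre}. If any pure state may be reported, optimal state estimation gives the factor $T(d+1)/(d+T)$~\cite{est}. Stabilizer states form a 3-design~\cite{KG}, so they reproduce the latter value for $T\le3$, but their higher moments differ from those of the Haar measure~\cite{GNW}. We know of no earlier result that decides whether polynomially many copies give an unbounded factor. Other work on untrusted shadows concerns corrupted outcomes~\cite{Ali}, hidden-variable imitations of Pauli shadows~\cite{untrusted}, and the complexity of checking consistency~\cite{Kar}.

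Here we find the optimal factor for every $T$ and give an efficient attack. We first specify the model, then present the two attacks and a countermeasure. All proofs are in the Supplemental Material (SM). Logarithms are to base 2, and implied constants are absolute.

\vspace{8pt}
\emph{Dishonest Snapshots.}---A Clifford unitary $C$ and an outcome $b$ matter to Alice only through the stabilizer state $|s\rangle=C^\dagger|b\rangle$. From $N$ reports she computes
\begin{equation}
\hat F=\frac1N\sum_{i=1}^N\big[(d+1)\hat a_i-1\big],\qquad \hat a_i=|\langle \hat s_i|\psi\rangle|^2,
\end{equation}
where $|\psi\rangle$ is her state. We grant her the exact overlaps.

Bob's device prepares a pure state $|\phi\rangle$, and the pair of states is Haar random subject to $|\langle\psi|\phi\rangle|^2=F\ge1/d$. Thus $|\psi\rangle=\sqrt F|\phi\rangle+\sqrt{1-F}|\chi\rangle$, with $\phi$ Haar random and $\chi$ Haar random in $\phi^\perp$. Writing $\psi$ and $\phi$ also for the projectors,
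\begin{equation}\label{cond}
\E[\psi\,|\,\phi]=F\phi+(1-F)\frac{I-\phi}{d-1}.
\end{equation}
This operator has norm $F$. Hence no processing of his copies lets Bob prepare a state of higher average fidelity.

A \emph{$T$-copy strategy} is a measurement of $\phi^{\otimes T}$ whose outcome $\hat s$ is a stabilizer state. If Bob uses it for each report, then \eqref{cond} gives
\begin{align}
\E\hat F-1/d&=\Gamma\,(F-1/d),\\
\Gamma&\equiv\frac{d+1}{d-1}\big(d\,\E|\langle\hat s|\phi\rangle|^2-1\big).
\end{align}
We call $\Gamma$ the \emph{inflation factor}. It is $1$ for the honest measurement and $0$ for a random guess.

\vspace{8pt}
\emph{Optimal Attack.}---Let $\Gamma_n(T)$ be the largest inflation factor of a $T$-copy strategy. We show in the SM that maximizing $\Gamma$ amounts to naming a stabilizer state that is occupied by as many of the $T$ copies as possible. There are about $T^k/k!$ ways to choose $k$ copies. For $k\le n$, the vectors $|s\rangle^{\otimes k}$ span a fraction of roughly $k!\,2^{-k^2/2}$ of the symmetric subspace of those copies. The two effects balance at $k\approx2\log T$, as they do for cliques in a random graph on $T$ vertices~\cite{clique}. A second-moment calculation shows that the pretty good measurement~\cite{PGM} reaches this threshold.

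\begin{theorem}\label{main}
For $1\le T\le\sqrt d$,
\begin{equation}\label{small}
\Gamma_n(T)=2\log T+\mathcal{O}(1).
\end{equation}
As $n\to\infty$, uniformly in $T\ge\sqrt d$,
\begin{equation}\label{large}
\Gamma_n(T)=(1+o(1))\,\frac{d}{d+T}\cdot\frac{n^2}{2\log(1+d/T)}.
\end{equation}
\end{theorem}

At $T=d^\alpha$ the factor is asymptotic to $2\alpha n$ for $0<\alpha\le\frac12$, and to $n/(2-2\alpha)$ for $\frac12\le\alpha<1$. For $T\gg d$ it saturates at $\frac{\ln2}{2}n^2$, which matches the union bound on the stabilizer fidelity of a random state~\cite{LW}.

For fixed $F<1$ and large $n$, Theorem~\ref{main} says that $\Theta(2^{1/(2F)})$ copies per report are necessary and sufficient for $\E\hat F\ge1$. By mixing in random guesses, Bob can set $\E\hat F=1$ exactly. Proposition~\ref{conc} of the SM shows that he can also make $\hat F\to1$ in probability as $N,n\to\infty$.

\vspace{8pt}
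\emph{Efficient Attack.}---We do not know how to implement the optimal measurement efficiently, so we give a greedy substitute. Bob keeps a register of $n(n+1)/2$ qubits whose basis states $|\mu\rangle$ are the symmetric $n\times n$ matrices over $\mathbb{F}_2$. On this register and one copy of $\phi$, define the partial isometry
\begin{equation}
W_j=2^{-j/2}\sum_{{\rm rank}\,\nu=j}\ \sum_{x\in\col\nu}|\nu\rangle\langle\nu+xx^{\mathsf T},x|,
\end{equation}
where $\col\nu$ is the column space. Fix an integer $k$, and put $\gamma=k^{-4}$ and $m=k^52^k$.

\vspace{5pt}
\textbf{B1:} Bob sets the register to the zero matrix.

\textbf{B2:} For $j=1,\dots,k$, he measures the register and a fresh copy with the Kraus operators
\begin{equation*}
\sqrt{\gamma(2-\gamma)}\,W_j\ \text{(accept)},\qquad I-\gamma W_j^\dagger W_j\ \text{(reject)}.
\end{equation*}
On acceptance he moves to the next $j$. On rejection he discards the copy and tries again. After $m$ rejections at one value of $j$, he aborts and reports $|0\rangle^{\otimes n}$.

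\textbf{B3:} He measures the register in the Hadamard basis, obtains bits $(q_{ab})_{a\le b}$, and reports
\begin{equation*}
|s_q\rangle=d^{-1/2}\sum_x(-1)^{\sum_{a\le b}q_{ab}x_ax_b}|x\rangle .
\end{equation*}

Each acceptance adds $xx^{\mathsf T}$ to the register and erases $x$. The register therefore approximates a $k$-fold convolution, whose Fourier transform is proportional to $\langle s_q|\phi\rangle^k$. A projective attempt at erasure would succeed with probability only about $j2^{-j}$. Measuring weakly lets the register survive the many failures.

The pattern of summing, erasing and Fourier transforming comes from Refs.~\cite{BCD,Regev}, and the protection given by weak measurement is the Zeno effect~\cite{Zeno}. Fourier analysis over quadratic phases is also used in Ref.~\cite{Chang} to learn exact stabilizer states.

\begin{theorem}\label{eff}
For $2\le T\le d$, let $k$ be the largest integer with $k^62^k\le T$. Steps B1--B3 use at most $T$ copies, ${\rm poly}(n)$ qubits and $T\,{\rm poly}(n)$ gates, and achieve
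\begin{equation}
\Gamma\ge k-\mathcal{O}(1)\ge\log T-6\log\log T-\mathcal{O}(1).
\end{equation}
\end{theorem}

\vspace{8pt}
\emph{Countermeasures.}---Alice can choose the Cliffords herself, in which case Kretschmer's bound applies. She can also keep the protocol one-way and change her estimator. Multiple occupation of $\hat s$ shows up in the second moment of the overlaps, much as in a photon antibunching test~\cite{KDM}. Put
\begin{align}
h(a)&=(d+1)(d+2)a^2-4(d+1)a+2,\\
\hat F_\lambda&=\hat F-\frac\lambda N\sum_{i=1}^Nh(\hat a_i),\qquad\lambda>0.
\end{align}

\begin{theorem}\label{fix}
If Bob honestly measures any state $\rho$, then $\E\hat F_\lambda=\langle\psi|\rho|\psi\rangle$ for every $\psi$. In the model above, if each report depends on at most $T$ copies, then
\begin{equation}
\E\hat F_\lambda\le F+\frac1{4\lambda}+\mathcal{O}\!\left(\frac{(1+\lambda)T^3}{d}\right).
\end{equation}
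\end{theorem}

This bounds the mean. It does not control the fluctuations that Bob can cause by correlating his reports.

\vspace{8pt}
\emph{Discussion.}---A generic target does not by itself make self-reported Clifford shadows trustworthy. With a prescribed basis, a constant relative gain costs Bob exponentially many copies. With a free choice of Clifford, any constant factor costs him a constant number. This is consistent with the theorem of Ref.~\cite{VY}, which concerns an honest Bob.

For $T\le\sqrt d$, our efficient attack is asymptotically a factor of two from optimal. The same gap separates greedy cliques from maximum cliques in a random graph~\cite{clique}. We leave open whether a polynomial-time measurement can close it.

\clearpage
\appendix
\onecolumngrid

\begin{center}
\large Supplemental Material
\end{center}

Let $\cS$ be the set of $n$-qubit stabilizer states, and let $\E_s$ be the uniform average over it. Write $D(a,T)=\binom{a+T-1}{T}$, so that the symmetric subspace $\Sym^T$ of $(\mathbb{C}^d)^{\otimes T}$ has dimension $D(d,T)$. Operators on several copies are restricted to this subspace, and $\tau$ denotes the normalized trace on it. A strategy is a POVM $\{M_s\}_{s\in\cS}$ on $\Sym^T$.

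\section{Review of Stabilizer States}

We use the following standard facts~\cite{DD,KG}. The Gaussian binomial coefficient satisfies $\binom nr_2\le4\cdot2^{r(n-r)}$.

\begin{proposition}\label{facts}
\begin{enumerate}
\item The amplitudes of a stabilizer state are supported on an affine subspace of $\mathbb{F}_2^n$. On any affine subspace of the support, in any affine coordinates $w\in\{0,1\}^r$, they are proportional to ${\rm i}^{\sum_ia_iw_i}(-1)^{\sum_{i<j}b_{ij}w_iw_j}$ for some $a_i\in\mathbb{Z}_4$ and $b_{ij}\in\mathbb{Z}_2$.
\item We have $2^{n(n+3)/2}\le|\cS|\le3\cdot2^{n(n+3)/2}$. For each $s$ and $0\le j\le n$, exactly $\binom nj_22^{j(j+3)/2}$ states $s'$ have $|\langle s|s'\rangle|^2=2^{-j}$. All other overlaps vanish.
\item The set $\cS$ is a 3-design, and for $\ell\ge1$,
\begin{equation}\label{frame}
\Phi_\ell\equiv\E_{s,s'}|\langle s|s'\rangle|^{2\ell}=\frac1d\prod_{i=0}^{\ell-2}\frac{2^i+1}{2^i+d}\le5\,d^{-\ell}\,2^{(\ell-1)(\ell-2)/2}.
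\end{equation}
\end{enumerate}
\end{proposition}

The structure of $V_k\equiv\spn\{|s\rangle^{\otimes k}:s\in\cS\}$ is studied in Ref.~\cite{GNW}. We need only an elementary bound on its dimension.

\begin{lemma}\label{span}
For $1\le k\le n+1$, $\dim V_k\le8\,d^k\,2^{-(k-1)(k-2)/2}$.
\end{lemma}

\begin{proof}
Fix coordinates on every affine subspace. To a tuple $(x_1,\dots,x_k)$ assign its affine hull, of dimension $r\le k-1$, together with the sums $\sum_tw_i(x_t)\bmod4$ and $\sum_tw_i(x_t)w_j(x_t)\bmod2$ for $i<j$. By Proposition~\ref{facts}, the amplitude of $|s\rangle^{\otimes k}$ at the tuple depends only on $s$ and these data. So $\dim V_k$ is at most the number of possible data, which is at most
\begin{equation*}
\sum_{r=0}^{k-1}2^{n-r}\binom nr_24^r2^{\binom r2}\le4\sum_{r=0}^{k-1}d^{r+1}2^{-\binom r2}.
\end{equation*}
Consecutive terms of the last sum have ratio $d2^{-r}\ge2$, so the sum is at most twice its last term.
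\end{proof}

\section{The Occupation Number of a Report}

Let $\cN_s=\sum_{t=1}^T|s\rangle\langle s|_t$ count the copies in the state $s$. Let $P_{s,k}$ and $Q_{s,k}$ project onto $\cN_s=k$ and $\cN_s\ge k$, respectively. Given a strategy, define a random integer $\hat k$ by
\begin{equation*}
\Pr(\hat k=k)=\sum_s\tau(M_sP_{s,k}).
\end{equation*}

\begin{lemma}\label{beta}
The law of $|\langle\hat s|\phi\rangle|^2$ is the mixture over $\hat k$ of the laws ${\rm Beta}(\hat k+1,\,d+T-\hat k-1)$. In particular,
\begin{equation}\label{gamma}
\Gamma=\frac{d+1}{d-1}\cdot\frac{d\,\E\hat k-T}{d+T}.
\end{equation}
\end{lemma}

\begin{proof}
For a bounded function $f$, we have $\E f(|\langle\hat s|\phi\rangle|^2)=\sum_s\Tr M_sX_s$, where $X_s=\int f(|\langle s|\phi\rangle|^2)\,\phi^{\otimes T}d\phi$. The operator $X_s$ commutes with the group $U(1)\times U(d-1)$ that preserves the line through $s$. The eigenspaces of $\cN_s$ are inequivalent irreducible representations of this group, so $X_s=\sum_kc_k(f)P_{s,k}$. Taking the trace against $P_{s,k}$ gives
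\begin{equation*}
c_k(f)\Tr P_{s,k}=\int_0^1f(\omega)\binom Tk\omega^k(1-\omega)^{T-k}\,(d-1)(1-\omega)^{d-2}\,d\omega .
\end{equation*}
Since $c_k(1)=1/D(d,T)$, the number $D(d,T)c_k(f)$ is the mean of $f$ under the stated Beta law. That law has mean $(k+1)/(d+T)$, which gives \eqref{gamma}.
\end{proof}

\section{Upper Bound on the Inflation Factor}

\begin{lemma}\label{tail}
Every strategy satisfies $\Pr(\hat k\ge k)\le\dim V_k\cdot\big(\frac{T}{d+T-1}\big)^k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
We may assume $k\le T$. Let $\Pi$ project onto the image of $V_k\otimes\Sym^{T-k}$ under symmetrization. The range of $Q_{s,k}$ is the image of $|s\rangle^{\otimes k}\otimes\Sym^{T-k}$, so $Q_{s,k}\le\Pi$ for every $s$. Therefore
\begin{equation*}
\Pr(\hat k\ge k)\le\sum_s\tau(M_s\Pi)=\tau(\Pi)\le\dim V_k\,\frac{D(d,T-k)}{D(d,T)}=\dim V_k\prod_{j=0}^{k-1}\frac{T-j}{d+T-1-j}.
\end{equation*}
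The factor with $j=0$ is the largest.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Let $T\le\sqrt d$ and $k_0=2\log T+3$. For $k\le n+1$, Lemmas~\ref{span} and~\ref{tail} give $\Pr(\hat k\ge k)\le4\cdot2^{-k(k-k_0)/2}$. For $k\ge n+3$, the bounds $\dim V_k\le|\cS|$ and $T/d\le2^{-n/2}$ give $\Pr(\hat k\ge k)\le3\cdot2^{-n(k-n-3)/2}$. Bound the probability by $1$ for $k\le k_0$ and for $k=n+2$. Summing over $k$ gives $\E\hat k\le2\log T+\mathcal{O}(1)$. Because $\hat k\le T\le\sqrt d$, Eq.~\eqref{gamma} reads $\Gamma=\E\hat k+\mathcal{O}(1)$ in this range.

For general $T$, put $\beta=1+(d-1)/T$. Then
\begin{equation*}
\E\hat k\le\int_0^\infty\min\{1,|\cS|\beta^{-u}\}\,du=\frac{\ln|\cS|+1}{\ln\beta}.
\end{equation*}
By concavity, $\ln\beta\ge(1-1/d)\ln(1+d/T)$. With \eqref{gamma}, this gives the upper bound in \eqref{large}.
\end{proof}

\section{The Optimal Attack}

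The first lemma is a second-moment method for measurements.

\begin{lemma}\label{pgm}
Suppose that nonzero operators $G_s\ge0$ satisfy $Q_{s,k}G_s=G_s$. Put $G=\E_sG_s$ and $R=\tau(G^2)/\tau(G)^2$. Then some strategy has $\Pr(\hat k\ge k)\ge1/R$.
\end{lemma}

\begin{proof}
Take $M_s=|\cS|^{-1}G^{-1/2}G_sG^{-1/2}$, with the inverse taken on the support of $G$, and complete the POVM arbitrarily. By Cauchy--Schwarz,
\begin{equation*}
\tau(G^{1/2})^2=\big|\E_s\tau\big(G_s^{1/2}\cdot G_s^{1/2}G^{-1/2}Q_{s,k}\big)\big|^2\le\tau(G)\sum_s\tau(M_sQ_{s,k}).
\end{equation*}
H\"older's inequality gives $\tau(G)^3\le\tau(G^{1/2})^2\,\tau(G^2)$. Combine the two.
\end{proof}

\begin{lemma}\label{pair}
Let $d\ge4$ and $T>2k$. Put $y=(d+T)/(T-2k)$ and $c=|\langle s|s'\rangle|^2$. Then
\begin{align}
\tau\!\left[\binom{\cN_s}k\binom{\cN_{s'}}k\right]&\le\tau\!\left[\binom{\cN_s}k\right]^2\sum_{\ell=0}^k\binom k\ell^2(cy)^\ell,\label{pairA}\\
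\Tr P_{s,k}P_{s',k}&\le D(d-2,T-2k)\sum_{\ell\ge0}\big[4(k+1)^2cy\big]^\ell.\label{pairB}
\end{align}
\end{lemma}

\begin{proof}
The operator $u^{\cN_s}v^{\cN_{s'}}$ is the $T$-th symmetric power of $A=[I+(u-1)|s\rangle\langle s|][I+(v-1)|s'\rangle\langle s'|]$. On a plane containing $s$ and $s'$, the matrix $A$ has determinant $uv$ and trace $u+v+c(1-u)(1-v)$. On the orthogonal complement it is the identity. Hence, as formal power series,
\begin{equation}\label{gen}
\sum_{T\ge0}z^T\Tr u^{\cN_s}v^{\cN_{s'}}=\frac1{\det(I-zA)}=\frac1{(1-z)^{d-2}}\sum_{\ell\ge0}\frac{(cz)^\ell(1-u)^\ell(1-v)^\ell}{(1-zu)^{\ell+1}(1-zv)^{\ell+1}}.
\end{equation}
The coefficient of $(u-1)^k(v-1)^k$ is $\sum_{\ell=0}^k\binom k\ell^2c^\ell z^{2k-\ell}(1-z)^{-d-2k}$. At $v=1$, the coefficient of $(u-1)^k$ is $z^k(1-z)^{-d-k}$. Writing $t=d+T-1$, we obtain
\begin{equation*}
\Tr\binom{\cN_s}k\binom{\cN_{s'}}k=\sum_{\ell=0}^k\binom k\ell^2c^\ell\binom{t+\ell}{T-2k+\ell},\qquad\Tr\binom{\cN_s}k=\binom t{T-k}.
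\end{equation*}
Now $\binom{t+\ell}{T-2k+\ell}\le y^\ell\binom t{T-2k}$, and $\binom t{T-2k}\binom tT\le\binom t{T-k}^2$ by log-concavity. This proves \eqref{pairA}.

For \eqref{pairB}, extract the coefficient of $u^kv^kz^T$ in \eqref{gen}. The coefficient of $u^k$ in $(1-u)^\ell(1-zu)^{-\ell-1}$ is
\begin{equation*}
\sum_{i=0}^{\min(k,\ell)}(-1)^i\binom\ell i\binom{k-i+\ell}{\ell}z^{k-i}.
\end{equation*}
The absolute values of the coefficients of this polynomial sum to at most $2^\ell(k+1)^\ell$, and its exponents are at least $k-\ell$. So the $\ell$-th term of \eqref{gen} contributes at most $[4(k+1)^2c]^\ell D(d-2,T-2k+\ell)$ in absolute value. Finally, $D(d-2,T-2k+\ell)\le y^\ell D(d-2,T-2k)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
In the first two ranges below we take $G_s=\binom{\cN_s}k$, for which \eqref{pairA} gives
\begin{equation}\label{R}
R\le1+\sum_{\ell=1}^k\binom k\ell^2y^\ell\,\Phi_\ell .
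\end{equation}

\emph{Range 1: $T\le\sqrt d$.} Since $\Gamma_n(T)\ge0$, we may assume that $T$ exceeds a large constant. Take $k=\lfloor2\log T\rfloor$. Then $y/d\le T^{-1}(1+1/T)/(1-2k/T)$, so $(y/d)^\ell\le2T^{-\ell}\le2\cdot2^{-k\ell/2}$ for $\ell\le k$. By \eqref{frame}, the $\ell$-th term of \eqref{R} is at most
\begin{equation*}
20\binom k\ell^22^{-\ell(k-\ell+3)/2}.
\end{equation*}
For $\ell=k$ this is $20\cdot2^{-3k/2}$. For $\ell<k$, put $r=\min(\ell,k-\ell)\ge1$. Since $\ell(k-\ell)\ge rk/2$, the term is at most $20(k^22^{-k/4})^r$. Thus $R\le1+\mathcal{O}(k^22^{-k/4})$, and Lemma~\ref{pgm} gives $\E\hat k\ge k/R\ge k-\mathcal{O}(1)$. This proves \eqref{small}.

From now on $n$ is large.

\emph{Range 2: $n^5\sqrt d\le T\le d/n^5$.} Take $k=\lfloor(n^2/2-n)/\log(8d/T)\rfloor$. Then $k\le n^2$ and $y\le2d/T$. For $\ell\le n$, the $\ell$-th term of \eqref{R} is at most $5(2n^4\sqrt d/T)^\ell\le5(2/n)^\ell$. For $\ell>n$ we have $\Phi_\ell\le\Phi_n\le5\cdot2^{-n^2/2}$, so these terms sum to at most $5\cdot2^{-n^2/2}(4y)^k\le5\cdot2^{-n}$. Hence $R\le1+o(1)$.

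\emph{Range 3: $d/n^5\le T\le nd$.} Take $k=\lfloor(n^2/2-n^{3/2})/\log(1+d/T)\rfloor$ and $G_s=P_{s,k}$. Here $k\le n^3$ and $y=\mathcal{O}(n^5)$. Put $\zeta=T/(d+T)$. Since $k^2=o(T)$,
\begin{equation*}
p\equiv\tau(P_{s,k})=\frac{D(d-1,T-k)}{D(d,T)}=(1+o(1))(1-\zeta)\zeta^k,\qquad\frac{D(d-2,T-2k)}{D(d,T)}=(1+o(1))(1-\zeta)^2\zeta^{2k}.
\end{equation*}
For pairs with $c\le n^{-12}$, Eq.~\eqref{pairB} gives $\tau(G_sG_{s'})\le(1+o(1))p^2$. By Proposition~\ref{facts}, each $s$ has only $2^{\mathcal{O}(n\log n)}$ partners $s'$ with $c>n^{-12}$, and for these we use $\tau(G_sG_{s'})\le p$. The choice of $k$ gives $p|\cS|\ge(1-o(1))2^{n^{3/2}}/(n+1)$. Therefore
\begin{equation*}
R\le1+o(1)+\frac{2^{\mathcal{O}(n\log n)}}{p|\cS|}=1+o(1).
\end{equation*}

In Ranges 2 and 3 we have $k=(1-o(1))n^2/[2\log(1+d/T)]$. The right side of \eqref{large} tends to infinity uniformly, while the term $-T$ in \eqref{gamma} costs only $\mathcal{O}(1)$. So Lemma~\ref{pgm} proves \eqref{large} in both ranges.

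The remaining values of $T$ follow because $\Gamma_n(T)$ is nondecreasing. For $\sqrt d\le T\le n^5\sqrt d$, the claimed value is $(1+o(1))n$, which Range 1 attains with $\lfloor\sqrt d\rfloor$ copies. For $T\ge nd$, it is $(1+o(1))\frac{\ln2}2n^2$, which Range 3 attains with $nd$ copies.
\end{proof}

\section{The Efficient Attack}

We first implement one trial of B2. Map $|\mu,x\rangle$ to $|\nu,x\rangle$ with $\nu=\mu+xx^{\mathsf T}$. If $\nu$ has rank $j$, use reversible Gaussian elimination to apply to $x$ an invertible linear map that takes $\col\nu$ onto the first $j$ coordinates. Then apply Hadamard gates to those $j$ qubits. After this unitary, $W_j^\dagger W_j$ is the projector onto the event that $\nu$ has rank $j$ and the copy register is zero. Conditioned on this event, rotate a flag qubit from $|0\rangle$ to $(1-\gamma)|0\rangle+\sqrt{\gamma(2-\gamma)}|1\rangle$. Measure the flag, and undo the unitary if it reads $0$. This takes ${\rm poly}(n)$ gates, and there are at most $km\le T$ trials.

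For the analysis we may assume $k\ge2$. We purify the choice of $\phi$, so that a state of the register is a vector-valued function of $\phi$, with the $L^2$ norm of the Haar measure. Supplying a copy is the isometry $J:f(\phi)\mapsto f(\phi)\otimes|\phi\rangle$. Just before a copy is discarded, we apply to it a $\phi$-controlled unitary that sends $|\phi\rangle$ to $|0\rangle$. This does not change the joint law of $\phi$ and the report. With this convention, $J^\dagger(I-\gamma W_j^\dagger W_j)J$ is one of the Kraus operators of a rejection. After adjoining an orthogonal abort state, each stage $j$ of B2 is a channel.

For $B\subseteq\mathbb{F}_2^n$, put $\phi_B=\prod_{x\in B}\phi_x$ and $\mu_B=\sum_{x\in B}xx^{\mathsf T}$, where $\phi_x=\langle x|\phi\rangle$. Define
\begin{equation*}
u_j=\sum_{|B|=j}\phi_B|\mu_B\rangle,\qquad e_j=u_j/\|u_j\|,
\end{equation*}
where all sums over $B$ range over linearly independent sets. The initial state is $e_0$.

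\begin{lemma}\label{stage}
For $1\le j\le k$, stage $j$ maps $e_{j-1}$ to a state whose fidelity with $e_j$ is $1-\mathcal{O}(k^{-4})$.
\end{lemma}

\begin{proof}
Write $d^{(j)}=d(d+1)\cdots(d+j-1)$. Distinct monomials in the $\phi_x$ are orthogonal, and a product of $j$ distinct coordinates has squared norm $1/d^{(j)}$. Hence
\begin{equation}\label{norm}
\|u_j\|^2=\frac{\prod_{i=0}^{j-1}(d-2^i)}{j!\,d^{(j)}},\qquad\frac{\|u_j\|^2}{\|u_{j-1}\|^2}=\frac\theta j,\qquad\theta\equiv\frac{d-2^{j-1}}{d+j-1}\ge1-\frac{2^j}d .
\end{equation}
Let $L=W_jJ$, which is a contraction. For independent $B$, the matrix $\mu_B$ has rank $|B|$ and column space $\spn B$. If $|B|=j-1$, then $\mu_B+xx^{\mathsf T}$ has rank $j$ exactly when $x\notin\spn B$. It follows that $Lu_{j-1}=j2^{-j/2}u_j$, that is,
\begin{equation*}
Le_{j-1}=\sqrt p\,e_j,\qquad p=j2^{-j}\theta\ge2^{-k}.
\end{equation*}
In the other direction, $2^{j/2}L^\dagger u_j=\sum_{|B|=j}\sum_{x\in\spn B}\phi_B\overline{\phi_x}\,|\mu_B+xx^{\mathsf T}\rangle$. Separating the terms with $x\in B$ gives
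\begin{equation*}
2^{j/2}L^\dagger u_j=\sum_{|B|=j-1}\phi_B\Big(\sum_{x\notin\spn B}|\phi_x|^2\Big)|\mu_B\rangle+\sum_{|B|=j}\ \sum_{x\in(\spn B)\setminus B}\phi_B\overline{\phi_x}\,|\mu_B+xx^{\mathsf T}\rangle .
\end{equation*}
The terms indexed by $B$ in the first sum and by $(B,x)$ in the second are mutually orthogonal, because they transform by distinct characters under diagonal unitaries acting on $\phi$. The first sum has squared norm at most $\|u_{j-1}\|^2$, and the second at most $2^j\|u_j\|^2/d$. Thus
\begin{equation*}
p'\equiv\|L^\dagger e_j\|^2\le2^{-j}\Big(\frac j\theta+\frac{2^j}d\Big),\qquad\frac p{p'}\ge\frac{\theta^2}{1+2^j/d}\ge1-\frac{3\cdot2^k}d .
\end{equation*}
Also $p'\ge p$, by Cauchy--Schwarz.

For each $0\le r<m$, the stage has a Kraus operator $\sqrt{\gamma(2-\gamma)}\,L(I-\gamma L^\dagger L)^r$, arising from $r$ rejections and one acceptance. Since $0\le LL^\dagger\le I$, Jensen's inequality gives
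\begin{equation*}
\langle e_j|L(I-\gamma L^\dagger L)^r|e_{j-1}\rangle=\sqrt p\,\langle e_j|(I-\gamma LL^\dagger)^r|e_j\rangle\ge\sqrt p\,(1-\gamma p')^r.
\end{equation*}
The other Kraus operators contribute nonnegative amounts to the fidelity, which is therefore at least
\begin{equation*}
\gamma(2-\gamma)p\sum_{r=0}^{m-1}(1-\gamma p')^{2r}\ge\Big(1-\frac\gamma2\Big)\frac p{p'}\big(1-{\rm e}^{-2\gamma pm}\big).
\end{equation*}
The claim follows from $\gamma=k^{-4}$, $2^k/d\le k^{-6}$ and $\gamma pm\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
By Lemma~\ref{stage}, each stage adds $\mathcal{O}(k^{-2})$ in trace distance. The state before B3 is thus within $\mathcal{O}(1/k)$ of $e_k$. Consider the unrestricted convolution
\begin{equation*}
v=\frac1{k!}\sum_{x_1,\dots,x_k}\phi_{x_1}\cdots\phi_{x_k}\Big|\sum_tx_tx_t^{\mathsf T}\Big\rangle .
\end{equation*}
A monomial with exponents $(\alpha_x)$ appears in $v$ with coefficient $1/\prod_x\alpha_x!$ and has squared norm $\prod_x\alpha_x!/d^{(k)}$. So $\|v\|^2=d^k/(k!\,d^{(k)})$. The vector $u_k$ consists of some of these orthogonal terms. By \eqref{norm}, the fidelity between $e_k$ and $v/\|v\|$ is $\prod_{i<k}(1-2^i/d)\ge1-k^{-6}$.

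The Hadamard transform of $v$ has amplitude proportional to $\langle s_q|\phi\rangle^k$ at $(\phi,q)$. If B3 were applied to $v/\|v\|$, the overlap $|\langle s_q|\phi\rangle|^2$ would therefore have the law ${\rm Beta}(k+1,d-1)$. This law has mean $(k+1)/(d+k)$ and variance at most $(k+1)/d^2$. The true overlap is nonnegative, and its law is within total variation distance $\delta=\mathcal{O}(1/k)$ of this one. Couple the two, and apply Cauchy--Schwarz on the event that they differ. This gives
\begin{equation*}
d\,\E|\langle\hat s|\phi\rangle|^2\ge(1-\delta)\frac{d(k+1)}{d+k}-\sqrt{\delta(k+1)}=k-\mathcal{O}(1).
\end{equation*}
The second inequality of the theorem follows from $(k+1)^62^{k+1}>T$ and $k\le\log T$.
\end{proof}

\section{Concentration of the Spoofed Estimate}

Bob can apply one uniformly random Clifford to all $T$ copies, run a strategy, and undo the Clifford on the outcome. This preserves $\Gamma$. We call the resulting strategy \emph{twirled}.

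\begin{proposition}\label{conc}
If $T^3\le d$ and the reports come from $N$ independent runs of a twirled strategy, then
\begin{equation*}
\var\hat F=\mathcal{O}\big(T^2/N+\sqrt{T^3/d}\big).
\end{equation*}
The variance includes the randomness of the pair $(\psi,\phi)$, which is the same in all runs.
\end{proposition}

\begin{proof}
We use the spectrum of the Berezin transform~\cite{Zhang}. A Hermitian operator $H$ on $\Sym^t$ splits into $U(d)$-irreducible components $H_0,\dots,H_t$, where $H_0$ is scalar and $H_1$ lies in the adjoint representation. The function $f_H(\phi)=\Tr H\phi^{\otimes t}$ satisfies
\begin{equation}\label{berezin}
\var f_H=\sum_{\ell=1}^t\tau(H_\ell^2)\prod_{i=0}^{\ell-1}\frac{t-i}{t+d+i}.
\end{equation}
Let $\sigma=\E[\,|\hat s\rangle\langle\hat s|\mid\phi\,]$ and $A=(d+1)\langle\phi|\sigma|\phi\rangle$. Then $A=f_H$, where $H$ is the compression of $(d+1)\sum_sM_s\otimes|s\rangle\langle s|$ to $\Sym^{T+1}$. We have $0\le H\le d+1$, and $\tau(H)=\E A\le T+1$ by Lemma~\ref{beta}. Twirling makes $H$ invariant under the Pauli group, so $H_1=0$. By \eqref{berezin}, $\var A=\mathcal{O}(T^3/d)$.

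For a Pauli operator $P\ne I$, the function $\Tr P\sigma$ has mean zero and equals $f_K$ with $K=\sum_s\langle s|P|s\rangle M_s$. Moreover, $K^2\le\sum_s\langle s|P|s\rangle^2M_s$ and $\sum_P\langle s|P|s\rangle^2=d$. So \eqref{berezin} gives $\E\Tr\sigma^2=d^{-1}\sum_P\E(\Tr P\sigma)^2\le(T+1)/d$.

Now let $Y=\E[\hat F\,|\,\psi,\phi]=(d+1)\langle\psi|\sigma|\psi\rangle-1$. By \eqref{cond}, $\E[Y|\phi]$ is an affine function of $A$ with slope in $[-1,1]$. Averaging over $\chi$ alone,
\begin{equation*}
\E_\chi|\langle\chi|\sigma|\phi\rangle|^2\le\frac{\|\sigma\|\langle\phi|\sigma|\phi\rangle}{d-1},\qquad\var_\chi\langle\chi|\sigma|\chi\rangle\le\frac{\Tr\sigma^2}{d(d-1)}.
\end{equation*}
Hence $\var(Y|\phi)=\mathcal{O}(A\sqrt{\Tr\sigma^2}+\Tr\sigma^2)$. Cauchy--Schwarz and the law of total variance give $\var Y=\mathcal{O}(\sqrt{T^3/d})$.

Given $(\psi,\phi)$, the $N$ terms of $\hat F$ are independent. Each has unconditional second moment $\mathcal{O}(T^2)$, by Lemma~\ref{beta} and the inequality $|\langle s|\psi\rangle|^2\le|\langle s|\phi\rangle|^2+|\langle s|\chi\rangle|^2$. This accounts for the term $T^2/N$.
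\end{proof}

\section{The Corrected Estimator}

\begin{proof}[Proof of Theorem~\ref{fix}]
By linearity it suffices to treat one report. For an honest Bob, put $F=\langle\psi|\rho|\psi\rangle$. The 3-design property gives $(d+1)\E\hat a=1+F$ and $(d+1)(d+2)\E\hat a^2=2+4F$. So $\E h(\hat a)=0$.

For a dishonest Bob, condition on $\omega=|\langle\hat s|\phi\rangle|^2$. Then $\hat a$ is distributed as $|\sqrt{F\omega}+\sqrt{(1-F)(1-\omega)}\,\xi|^2$, where $\xi$ is one coordinate of a Haar-random unit vector in $\mathbb{C}^{d-1}$. Therefore
\begin{equation*}
\E[\hat a|\omega]=F\omega+\frac{(1-F)(1-\omega)}{d-1},\qquad
\E[\hat a^2|\omega]=F^2\omega^2+\frac{4F(1-F)\omega(1-\omega)}{d-1}+\frac{2(1-F)^2(1-\omega)^2}{d(d-1)}.
\end{equation*}
Average over the Beta component of Lemma~\ref{beta} with index $k\le T$. Up to errors $\mathcal{O}(T^3/d)$, we have $d\,\E\omega=k+1$ and $d^2\E\omega^2=(k+1)(k+2)$. To the same accuracy,
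\begin{equation*}
(d+1)\E\hat a=1+Fk,\qquad(d+1)(d+2)\E\hat a^2=2+4Fk+F^2k(k-1),\qquad\E h(\hat a)=F^2k(k-1).
\end{equation*}
On this component the corrected score has mean $Fk-\lambda F^2k(k-1)+\mathcal{O}((1+\lambda)T^3/d)$. The main term vanishes for $k=0$. For $k\ge1$ it is at most
\begin{equation*}
F+F(k-1)-\lambda F^2(k-1)^2\le F+\frac1{4\lambda}.
\end{equation*}
Averaging over $\hat k$ completes the proof.
\end{proof}

\end{document}
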